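# Limits of Two-point Rules and Harmonic Duality in Optimal Stopping of Several Diffusions Run One at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmes and Stockbridge showed that the value of a discounted stopping problem for a one-dimensional diffusion equals both the best reward of a two-point hitting rule and the value of a linear program over harmonic majorants. We measure how far these identities fail for $d$ independent one-dimensional diffusions with natural boundaries, run one at a time, with a non-negative terminal reward for which the program is feasible. For $d=2$ the linear program exceeds the value by a factor of at most $4/3$, and this factor is attained. For large $d$ the worst factor lies between $1.22^d$ and $\frac43(\frac32)^{d-2}$. These lower bounds persist when all finite sums of products of excessive functions are admitted as majorants. For $d=2$, the worst relative loss from using only $n$ successive two-point rules lies between $1/(8n)$ and $60/n$.

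**Keywords.** optimal stopping, switching, linear programming, duality gap, two-point hitting rule, separately concave function

**MSC Classification.** Primary: 60G40. Secondary: 60J60, 90C34, 26B25

## 1 Introduction

This paper examines how far the strong duality theorem of Helmes and Stockbridge [11] extends beyond a single diffusion. Their method uses an explicit formula for the reward of a two-point hitting rule and a dual linear program (LP) with finitely many variables. Both remain available when a controller switches among several diffusions. We show that neither then gives the value in general, and we bound the two errors from above and below.

Let $W_1,\dots,W_d$ be independent Brownian motions and let $X_i$ satisfy

$$dX_i(t)=\mu_i(X_i(t))\,dt+\sigma_i(X_i(t))\,dW_i(t),\qquad X_i(0)=x_i,\tag{1.1}$$

on an open interval $I_i$. The coefficients are locally Lipschitz, $\sigma_i>0$, and both ends of $I_i$ are natural boundaries. Put $I=I_1\times\dots\times I_d$ and fix a discount rate $\alpha>0$.

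Let $\phi_i$ and $\psi_i$ be the positive decreasing and increasing solutions of $\frac12\sigma_i^2f''+\mu_if'=\alpha f$ (see [3, II.10]), normalized by $\phi_i(x_i)=\psi_i(x_i)=1$. Set

$$w(y)=\prod_{i=1}^d\bigl(\phi_i(y_i)+\psi_i(y_i)\bigr).$$

The following condition is imposed throughout.

**Condition 1.1** *The reward $g:I\to[0,\infty)$ is Borel measurable and not identically zero, and $g/w$ is bounded.*

A *policy* consists of a bounded number of stages. In each stage the controller uses the past to select one diffusion and a stopping time for it. That diffusion runs until the stopping time while the others are frozen. If the last stage ends at total elapsed time $\tau$ in the state $Y$, the controller receives $e^{-\alpha\tau}g(Y)$. Nothing is received if $\tau=\infty$. Let $V(x)$ be the supremum of the expected reward.

A *two-point stage* runs the selected diffusion until it hits one of two levels which enclose its position. A level may be the current position or an end of $I_i$. Let $J_n(x)$ be the supremum over policies of at most $n$ two-point stages, each selected on the basis of the levels hit earlier.

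For $S\subset\{1,\dots,d\}$ let $h_S(y)=\prod_{i\in S}\psi_i(y_i)\prod_{i\notin S}\phi_i(y_i)$. These functions span the space of functions that are $\alpha$-harmonic in each variable. The restricted dual LP of [11] becomes

$$\begin{cases}\text{Minimize}&\sum_Sc_Sh_S(x)\\ \text{Subject to}&\sum_Sc_Sh_S(y)\ge g(y),\quad y\in I.\end{cases}\tag{1.2}$$

It is feasible exactly when $g/w$ is bounded. Denote its value by $V_{rdlp}(x)$. Weak duality gives $J_n\le V\le V_{rdlp}$. For $d=1$, Theorem 4.6 of [11] states, under mild conditions on $g$, that $J_1=V=V_{rdlp}$.

Taking suprema over the rewards which satisfy Condition 1.1, define

$$\Gamma_d=\sup_g\frac{V_{rdlp}(x)}{V(x)}\qquad\text{and, for }d=2,\qquad \varepsilon_n=\sup_g\Bigl(1-\frac{J_n(x)}{V(x)}\Bigr).$$

For every choice of the diffusions (1.1), the discount rate and the initial point, we prove

$$\Gamma_2=\frac43,\tag{1.3}$$

$$1.22^{\,d}\le\Gamma_d\le\frac43\Bigl(\frac32\Bigr)^{d-2}\quad\text{for all sufficiently large }d,\tag{1.4}$$

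$$\frac1{8n}\le\varepsilon_n\le\frac{60}{n}\quad\text{for all }n\ge1.\tag{1.5}$$

The upper bound in (1.4) holds for every $d\ge2$. We also show that $\sup_gV(x)/J_d(x)=2^{d-1}$.

Harmonic majorants have been studied further since [11]. Christensen and Irle [7] gave another proof of the one-dimensional theorem. Christensen [6] made such programs into a numerical method for multidimensional and finite horizon problems, leaving the size of the gap open. Christensen, Kallsen and Lenga [8] studied when the gap vanishes on a finite horizon. In those papers all coordinates evolve together. The switching model used here belongs to the theory of Mandelbaum and Vanderbei [15]. Its connection with separately concave functions appears in the work of Mandelbaum, Shepp and Vanderbei [14].

After a change of variables of the kind used by Dayanik and Karatzas [9], $V$ is a separately concave envelope, $V_{rdlp}$ is an envelope of multi-affine functions, and $J_n$ is a lamination iterate in the sense of Kohn and Strang [12]. It is classical that these objects can differ; see Aumann and Hart [2], Tartar [18], and Matoušek and Plecháč [16].

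The closest quantitative results concern interactive communication. Braverman, Garg, Pankratov and Weinstein [4] obtained the order $n^{-2}$ for the $n$-round error in one particular problem. Braverman and Schneider [5] proved a general polynomial rate for information complexity, without a matching lower bound. Paes Leme, Schneider, Shang and Zheng [17] showed that alternating concavification on certain small grids either terminates or converges geometrically. To our knowledge, the constant in (1.3), the bounds in (1.4) and the worst-case order in (1.5) are new.

Section 2 transfers the problem to the unit cube. Section 3 bounds the duality gap, and Section 4 bounds the loss from using $n$ stages. The lower bounds are established by the examples of Section 5.

## 2 Stopping Rule Analysis and the Auxiliary LP

### 2.1 Reduction to the Unit Cube

The function $z_i=\psi_i/(\phi_i+\psi_i)$ is an increasing homeomorphism of $I_i$ onto $(0,1)$. The resulting map $y\mapsto z(y)$ sends $x$ to the center $o=(\frac12,\dots,\frac12)$ of $Q=[0,1]^d$. Define

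$$G(z(y))=g(y)/w(y),\qquad G=0\ \text{ on }\partial Q.$$

A *split* replaces a point of $Q$ by a random point of $Q$ which takes at most two values, has the same mean, and differs from it in only one chosen coordinate. For bounded $F$, let $TF(z)$ be the supremum of the expectation of $F$ after one split of $z$. For a fixed direction this supremum is the least concave majorant of $F$ along the corresponding line.

Call a function *separately concave*, or *multi-affine*, if it is concave, or affine, in each coordinate. The sequence $T^nG$ is increasing and bounded. Put

$$U=\lim_{n\to\infty}T^nG,\qquad H(z)=\inf\{L(z):L\text{ multi-affine},\ L\ge G\text{ on }Q\}.$$

Passing to the limit in the inequality for each fixed split shows that $U$ is separately concave. Every separately concave majorant of $G$ dominates each $T^nG$, so $U$ is the least such majorant. Since a split cannot leave a face of $Q$, both $T^nG$ and $U$ vanish on $\partial Q$.

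**Proposition 2.1** *For every initial point $y\in I$,*

$$J_n(y)=w(y)\,T^nG(z(y)),\qquad V(y)=w(y)\,U(z(y)),\qquad V_{rdlp}(y)=w(y)\,H(z(y)).$$

*Proof.* Run $X_i$ from $y_i$ until it hits one of the interior levels $a<b$. Let $m_a$ and $m_b$ be the discounted probabilities of the two outcomes. As in [11, Example 2.5], optional sampling gives $m_af(a)+m_bf(b)=f(y_i)$ for $f=\phi_i$ and $f=\psi_i$. Hence the numbers

$$p_c=m_c\,\frac{(\phi_i+\psi_i)(c)}{(\phi_i+\psi_i)(y_i)},\qquad c=a,b,$$

satisfy

$$p_a+p_b=1,\qquad p_az_i(a)+p_bz_i(b)=z_i(y_i).\tag{2.1}$$

If $a$ is the left end of $I_i$, then $m_b=\psi_i(y_i)/\psi_i(b)$, so $p_b=z_i(y_i)/z_i(b)$. The remaining mass may be placed at $0$, where all $T^kG$ vanish. The right end is treated in the same way. Thus two-point stages correspond exactly to splits. The first identity follows by induction from the strong Markov property, and it implies $V\ge wU$.

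The function $U$ is bounded and separately concave, hence continuous inside $Q$. Fix $y$ and $i$, and take a supporting line to $U$ at $z(y)$ in direction $i$. This line is non-negative on $[0,1]$. Therefore $wU$, as a function of its $i$th variable, has a majorant $c_1\phi_i+c_2\psi_i$ with $c_1,c_2\ge0$ which touches it at $y_i$. Evaluated along $X_i$ and discounted, this majorant is a non-negative local martingale and hence a supermartingale. No stage can therefore increase the expected discounted value of $wU$. Since $g\le wU$, we obtain $V\le wU$.

Finally, the functions

$$M_S(z)=\prod_{i\in S}z_i\prod_{i\notin S}(1-z_i)$$

form a basis of the multi-affine functions, and $h_S(y)=w(y)M_S(z(y))$. A multi-affine function which dominates $G$ inside $Q$ is non-negative on $\partial Q$ by continuity. This proves the third identity. $\square$

Every bounded, non-negative, non-zero Borel function on the open cube arises as some $G$. Consequently $\Gamma_d$ and $\varepsilon_n$ do not depend on the diffusions, the discount rate or the initial point. In particular, when $d=2$,

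$$T^nG\ge(1-\varepsilon_n)\,U\quad\text{on all of }Q.\tag{2.2}$$

**Remark 2.2** One might try to reduce the duality gap by admitting more majorants. Let $V_{ex}(x)$ be the infimum of $f(x)$ over all $f\ge g$ which are finite sums of products $\prod_if_i(y_i)$, with each $f_i$ finite, non-negative and $\alpha$-excessive for $X_i$. This class includes products of Green kernels.

By (2.1), each $f_i/(\phi_i+\psi_i)$ is a non-negative concave function of $z_i$, so it extends continuously to $[0,1]$. Thus $f/w$ is a separately concave majorant of $G$. Moreover, feasible coefficients in (1.2) are non-negative, because they are the values of $\sum_Sc_SM_S$ at the vertices of $Q$. Hence

$$V\le V_{ex}\le V_{rdlp}.$$

The lower bounds in (1.3) and (1.4) will be proved for $V_{ex}$.

### 2.2 The Auxiliary LP

A finitely supported probability measure $\nu$ on $Q$ *represents* $z$ if $\int L\,d\nu=L(z)$ for every multi-affine $L$. For $d=1$ these are the two equality constraints of the auxiliary LP in [11].

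**Lemma 2.3** *If $z$ is interior to $Q$, then the infimum defining $H(z)$ is attained, and*

$$H(z)=\sup\Bigl\{\int G\,d\nu:\ \nu\text{ represents }z\Bigr\}.$$

*It suffices to use measures for which the vectors $M(\zeta)=(M_S(\zeta))_S$, with $\zeta$ ranging over the atoms, are linearly independent.*

*Proof.* The inequality "$\ge$" is immediate. The map $M$ sends $Q$ into the standard simplex of $\mathbb R^{2^d}$. It sends the vertices onto the vertices and sends $z$ to a relative interior point. The function

$$m\mapsto\sup\Bigl\{\int G\,d\nu:\int M\,d\nu=m\Bigr\}$$

is finite and concave on the simplex, so it has a supporting affine function at $M(z)$. Composing that function with $M$ gives a multi-affine majorant of $G$ whose value at $z$ is the stated supremum.

For a fixed finite support, the admissible weights form a polytope. Passing to a maximizing vertex of this polytope gives the last assertion. $\square$

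## 3 Bounds on the Duality Gap

For one diffusion, every representing measure is a mixture of splits. For a pair, a representing measure need not be attainable by any sequence of splits. The basic case is that of three atoms.

**Lemma 3.1** *Let $d=2$. If $\nu$ has at most three atoms and represents $z\in Q$, then*

$$T^3G(z)\ge\frac34\int G\,d\nu.$$

*Proof.* If the atoms lie on one horizontal or vertical line, Jensen's inequality for the concave majorant on that line gives $TG(z)\ge\int G\,d\nu$.

Otherwise $1$, $\xi=\zeta_1-z_1$ and $\eta=\zeta_2-z_2$ are non-zero orthogonal elements of $L^2(\nu)$. There are then exactly three atoms, and the matrix with rows $\sqrt{\nu_m}\,(1,\xi_m/\|\xi\|,\eta_m/\|\eta\|)$ is orthogonal. For distinct atoms $m$ and $m'$ this gives

$$\frac{\xi_m\xi_{m'}}{\|\xi\|^2}+\frac{\eta_m\eta_{m'}}{\|\eta\|^2}=-1.$$

Thus no closed quadrant with corner $z$ contains two atoms. After reflections, we may assume that the atoms $A$, $B$ and $C$ lie in the closed upper left, lower right and upper right quadrants, respectively. Translate the coordinates so that

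$$A=(0,a),\qquad B=(b,0),\qquad C=(c_1,c_2),\qquad z=(p,q).$$

Since $\xi$ and $\eta$ are non-zero and have mean zero, $0<p\le\min(b,c_1)$ and $0<q\le\min(a,c_2)$.

Put $s=p/b$, $t=q/a$, $\beta=b/c_1$ and $\gamma=a/c_2$. The moment equations for $\zeta_1\zeta_2$, $\zeta_1$ and $\zeta_2$ give

$$\nu_C=st\beta\gamma,\qquad \nu_B=s(1-t\gamma),\qquad \nu_A=t(1-s\beta).$$

The requirement that the total mass be one reads

$$(1-s)(1-t)=st(1-\beta)(1-\gamma).\tag{3.1}$$

Since $\nu_A,\nu_B>0$, the denominators in

$$\theta_A=\frac{s(1-\beta)}{1-s\beta},\qquad \theta_B=\frac{t(1-\gamma)}{1-t\gamma}$$

are positive. We have $1-\theta_A=(1-s)/(1-s\beta)\ge0$, and likewise $1-\theta_B\ge0$. Equation (3.1) says that $(1-\theta_A)(1-\theta_B)=\theta_A\theta_B$, that is,

$$\theta_A+\theta_B=1.\tag{3.2}$$

It follows that $\theta_A,\theta_B\ge0$, and hence $\beta,\gamma\le1$.

Now perform three rounds of splits.

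1. Split $z$ between $(0,q)$ and $(b,q)$.
2. Split $(0,q)$ between $(0,0)$ and $A$, and split $(b,q)$ between $B$ and $(b,c_2)$.
3. Split $(b,c_2)$ between $(0,c_2)$ and $C$.

All these points belong to the translated square. The atoms $A$, $B$ and $C$ receive the masses $(1-s)t=(1-\theta_A)\nu_A$, $\nu_B$ and $\nu_C$. Since $G\ge0$,

$$T^3G(z)\ge\int G\,d\nu-\theta_A\nu_AG(A).$$

Interchanging the coordinates gives the same bound with the loss $\theta_B\nu_BG(B)$. Average the two bounds with the weights $\theta_B$ and $\theta_A$. By (3.2), the resulting loss satisfies

$$\theta_A\theta_B\bigl(\nu_AG(A)+\nu_BG(B)\bigr)\le\frac14\int G\,d\nu.\qquad\square$$

**Theorem 3.2 (Duality Gap for a Pair)** *Let $d=2$. Under Condition 1.1,*

$$J_4(x)\le V(x)\le V_{rdlp}(x)\le\frac43\,J_4(x).$$

*Proof.* By Proposition 2.1 and Lemmas 2.3 and 3.1, it suffices to prove $T^4G(o)\ge\frac34\int G\,d\nu$ when $\nu$ represents $o$ and has four atoms $\zeta^1,\dots,\zeta^4$ for which the vectors $M(\zeta^m)$ form a basis of $\mathbb R^4$.

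Let $L_m$ be the multi-affine function equal to $1$ at $\zeta^m$ and to $0$ at the other atoms. Every multi-affine $L$ satisfies $L=\sum_mL(\zeta^m)L_m$. For real $e$ put

$$\nu^e=\sum_mL_m(e,\tfrac12)\,\delta_{\zeta^m}.$$

This signed measure is affine in $e$, and $\nu^{1/2}=\nu$. Whenever it is non-negative, it is a probability measure representing $(e,\frac12)$, which forces $e\in[0,1]$. The set of such $e$ is therefore a compact interval $[e_-,e_+]$ containing $\frac12$. At each endpoint one of the weights vanishes.

Split $o$ between $(e_-,\frac12)$ and $(e_+,\frac12)$, and apply Lemma 3.1 to $\nu^{e_-}$ and $\nu^{e_+}$. Their average under this split is $\nu$, which proves the claim. $\square$

Lemma 2.3 and the last two proofs use only that $G$ is bounded and non-negative. Since $TF=F$ for separately concave $F$, every bounded, non-negative, separately concave function $F$ on the square has a multi-affine majorant $L$ with

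$$L(o)\le\tfrac43F(o).\tag{3.3}$$

**Theorem 3.3 (Several Diffusions)** *Let $d\ge2$. Under Condition 1.1,*

$$V_{rdlp}(x)\le\frac43\Bigl(\frac32\Bigr)^{d-2}V(x)\qquad\text{and}\qquad V_{rdlp}(x)\le2^{d-1}J_d(x).$$

*Proof.* We first show that every non-negative concave function $f$ on $[0,1]$ satisfies

$$f(t)\le\frac32\Bigl[(1-t)f(\tfrac13)+tf(\tfrac23)\Bigr],\qquad0\le t\le1.\tag{3.4}$$

For $t\ge\frac23$ this follows from $f(\frac23)\ge\frac2{3t}f(t)$, and the case $t\le\frac13$ is symmetric. For intermediate $t$ we have $f(\frac13)\ge\frac{f(t)}{3t}$ and $f(\frac23)\ge\frac{f(t)}{3(1-t)}$. The right-hand side of (3.4) is then at least $\frac12\bigl(\frac{1-t}t+\frac t{1-t}\bigr)f(t)\ge f(t)$.

Apply (3.4) to $U$ successively in the coordinates $3,\dots,d$. With $\lambda_{1/3}(t)=1-t$ and $\lambda_{2/3}(t)=t$, this gives

$$U(z)\le\Bigl(\frac32\Bigr)^{d-2}\sum_{e\in\{1/3,\,2/3\}^{d-2}}U(z_1,z_2,e)\prod_{i=3}^d\lambda_{e_i}(z_i).$$

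Replace each $U(\cdot,\cdot,e)$ by a majorant satisfying (3.3). The result is a multi-affine majorant of $G$, so

$$H(o)\le\frac43\Bigl(\frac32\Bigr)^{d-2}\,2^{-(d-2)}\sum_eU(\tfrac12,\tfrac12,e)\le\frac43\Bigl(\frac32\Bigr)^{d-2}U(o).$$

The last step uses separate concavity.

For the second assertion, split each coordinate $i\ge2$ from $\frac12$ to $\{z_i,1-z_i\}$. This shows that $G(z)\le2^{d-1}f(z_1)$, where $f(t)=T^{d-1}G(t,\frac12,\dots,\frac12)$. The least concave majorant of $f$ is at most $T^dG(o)$ at $\frac12$. A supporting line there, multiplied by $2^{d-1}$, is a multi-affine majorant of $G$. $\square$

## 4 The Number of Stages for a Pair of Diffusions

In this section $d=2$. We approximate $U$ on a grid, as is customary for such envelopes (see [10]). The rate comes from a structural property of the grid problem: after the first stage, every stage of a suitable optimal policy has a stopping point at one of its two ends.

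Let $\delta=1/N$ and $P=\{0,\delta,\dots,1\}^2$. Given $F:P\to\mathbb R$, let $W$ be its least majorant which is concave along the grid lines. Put $\mathcal S=\{c\in P:W(c)=F(c)\}$.

**Lemma 4.1** *From any point of $P$ there is a sequence of splits $Z_0,Z_1,\dots$ in $P$, absorbed in $\mathcal S$, such that $W(Z_m)$ is a martingale and*

$$\mathbb P(Z_m\notin\mathcal S)\le(1-\delta)^{m-1},\qquad m\ge1.$$

*Proof.* Let $\mathbf e_1,\mathbf e_2$ be the unit vectors. When $0<c_i<1$, put

$$D_i(c)=2W(c)-W(c+\delta\mathbf e_i)-W(c-\delta\mathbf e_i)\ge0.$$

Call $c$ *$i$-flat* if $0<c_i<1$ and $D_i(c)=0$. A point which is flat in neither direction belongs to $\mathcal S$. Otherwise $W$ could be lowered slightly at that point without violating any constraint.

From $c\notin\mathcal S$, choose a direction $i$ in which $c$ is flat. Split $c$ between the nearest points on either side, in direction $i$, which are not $i$-flat. The function $W$ is affine on this segment, so $W(Z_m)$ is a martingale.

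Suppose a split in direction $i$ has led to $c\notin\mathcal S$. Then $c$ is not $i$-flat, so the next split is along a segment in the other direction $j$. We claim that one end of this segment is not $i$-flat. This is clear if $c_i\in\{0,1\}$. Otherwise $W$ is affine on the segment and concave on its two neighboring translates, so $D_i$ is convex along the segment. Since $D_i(c)>0$, it is positive at one end.

That end is flat in neither direction and hence belongs to $\mathcal S$. The segment has length at most $1$, and $c$ is at distance at least $\delta$ from both ends. Each end therefore has probability at least $\delta$. Thus every split after the first leads to absorption with conditional probability at least $\delta$. $\square$

**Theorem 4.2 (Loss from $n$ Stages)** *Let $d=2$. Under Condition 1.1, for every $n\ge1$,*

$$J_n(x)\ge\Bigl(1-\frac{60}n\Bigr)V(x).$$

*Proof.* Let $N\ge4$ be even, so that $o\in P$, and take $F=T^2G$ on $P$. Then $W\le U$ on $P$. A non-negative concave function on $[0,1]$ is bounded by twice its value at $\frac12$. Hence

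$$0\le W\le4U(o).\tag{4.1}$$

Extend $W$ to $Q$ by multi-affine interpolation on each cell. The extension is separately concave, since on each horizontal or vertical line it is a convex combination of concave interpolants from grid lines.

For $z\in Q$ put $\tilde z=(1-2\delta)z+(\delta,\delta)$. Each corner $c$ of a cell containing $\tilde z$ satisfies $|c_i-\tilde z_i|\le\delta$. Thus $c_i=(1-2\delta)z_i+2\delta u_i$ for some $u_i\in[0,1]$. Two splits therefore take $c$ to $z$ with probability at least $(1-2\delta)^2$, and consequently

$$W(\tilde z)\ge(1-2\delta)^2G(z).$$

The left-hand side is separately concave in $z$, so $G$ may be replaced by $U$ in this inequality. Since $\tilde o=o$,

$$W(o)\ge(1-4\delta)U(o).\tag{4.2}$$

Starting from $o$, perform $m=3N+1$ of the splits of Lemma 4.1. Then $\mathbb P(Z_m\notin\mathcal S)\le e^{-3}<\frac1{20}$. Let $k\ge2$. On $\mathcal S$ we have $T^kG\ge W$, and elsewhere on $P$ we have $T^kG\ge(1-\varepsilon_k)W$ by (2.2). Using (4.1) and (4.2),

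$$T^{m+k}G(o)\ge E\bigl[T^kG(Z_m)\bigr]\ge W(o)-\varepsilon_kE\bigl[W(Z_m);Z_m\notin\mathcal S\bigr]\ge\Bigl(1-\frac4N-\frac{\varepsilon_k}5\Bigr)U(o).$$

As $G$ is arbitrary,

$$\varepsilon_{3N+1+k}\le\frac4N+\frac{\varepsilon_k}5.\tag{4.3}$$

We now prove $\varepsilon_n\le60/n$ by induction. It is trivial for $n\le60$. For $n>60$ take $N=2\lfloor n/12\rfloor\ge(n-11)/6$ and $k=n-3N-1\ge(n-2)/2$. Then (4.3) yields

$$\varepsilon_n\le\frac{24}{n-11}+\frac{24}{n-2}\le\frac{48}{n-11}\le\frac{60}n.\qquad\square$$

## 5 Examples

The examples of this section supply the lower bounds. Each specifies $G$ on the open cube. Through $g(y)=w(y)G(z(y))$, it then applies to any diffusions of the form (1.1).

**Example 5.1** A PAIR WITH GAP $4/3$

Let $d=2$ and

$$g=\phi_1\phi_2-\bigl(\phi_1-\tfrac12\psi_1\bigr)^+\bigl(\phi_2-\tfrac12\psi_2\bigr)^+.$$

On the open square,

$$G(z)=(1-z_1)(1-z_2)-\bigl(1-\tfrac32z_1\bigr)^+\bigl(1-\tfrac32z_2\bigr)^+.$$

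This function is non-negative and separately concave. Immediate stopping is therefore optimal, and $V(x)=\frac34$. Since $\phi_1\phi_2$ is feasible for (1.2), $V_{rdlp}(x)\le1$.

Let $f_1,f_2$ be non-negative, concave and continuous on $[0,1]$. Put $a_i=f_i(0)$ and $b_i=3f_i(\frac23)$. Concavity gives $b_i\ge a_i$ and $f_i(\frac12)\ge(a_i+b_i)/4$. Since

$$(a_1+b_1)(a_2+b_2)-2(a_1b_2+b_1a_2)=(b_1-a_1)(b_2-a_2)\ge0,$$

the product $f(z)=f_1(z_1)f_2(z_2)$ satisfies

$$f(o)\ge\tfrac38\bigl[f(0,\tfrac23)+f(\tfrac23,0)\bigr].$$

This inequality extends to sums of such products. If such a sum dominates $G$, then by continuity it is at least $\frac13$ at both points on the right. It is therefore at least $\frac14$ at $o$. Since $w(x)=4$,

$$V_{ex}(x)=V_{rdlp}(x)=1=\tfrac43V(x).$$

Together with Theorem 3.2, this proves (1.3).

The numbers $\frac34$ and $1$ are the probabilities that at least one of two events of probability $\frac12$ occurs, when the events are independent and when they are disjoint. The example thus realizes the simplest instance of the correlation gap of [1]. Theorem 3.2 shows that no reward for a pair of diffusions is worse.

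**Example 5.2** AN EXPONENTIAL GAP

This construction draws on the contrast, familiar in query complexity [13], between families of disjoint subcubes and the families produced by decision trees.

Let $d=24j$, $\ell=16j$ and $k=9j$. For $\rho\in\{0,\frac12,1\}^d$, call a coordinate *fixed* if it is $0$ or $1$, and let $|\rho|$ be the number of fixed coordinates. Write $\rho\preceq\rho'$ if $\rho'$ agrees with $\rho$ at every coordinate fixed in $\rho$.

For large $j$ there is a list $\zeta^1,\dots,\zeta^{2^\ell}$ of points with $|\zeta^m|=\ell$ such that:

(a) each vertex $v$ of $Q$ satisfies $\zeta^m\preceq v$ for at most $d$ indices $m$;

(b) each $\rho$ with $|\rho|=k$ satisfies $\rho\preceq\zeta^m$ for at most $d$ indices $m$.

To see this, choose the points independently and uniformly. Each count in (a) is binomial with mean $1$. The standard bounds

$$\frac1{n+1}\,\frac{n^n}{r^r(n-r)^{n-r}}\le\binom nr\le\frac{n^n}{r^r(n-r)^{n-r}}$$

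show that each count in (b) is binomial with mean

$$2^{\ell-k}\binom\ell k\Big/\binom dk\le(d+1)\Bigl(\frac{5^{15}}{2\cdot3^9\cdot7^7}\Bigr)^j<(d+1)(0.95)^j.$$

This is at most $1$ for large $j$. A binomial variable with mean at most $1$ is at least $d$ with probability at most $1/d!$. There are at most $3^d<d!$ counts, so a suitable list exists.

Let $N(\rho)$ be the number of indices $m$ with $\rho\preceq\zeta^m$, and define

$$F(\rho)=\begin{cases}d\,2^{k-\ell},&|\rho|<k,\\ 2^{|\rho|-\ell}N(\rho),&|\rho|\ge k.\end{cases}$$

Suppose $\rho^0$ and $\rho^1$ arise from $\rho$ by fixing one further coordinate at $0$ and at $1$. Then $2F(\rho)\ge F(\rho^0)+F(\rho^1)$. This is trivial for $|\rho|<k-1$. It follows from (b) for $|\rho|=k-1$, and from $N(\rho^0)+N(\rho^1)\le N(\rho)$ for $|\rho|\ge k$.

Extend $F$ to $Q$ by multi-affine interpolation on each cell, and let $G=F$ on the open cube. The extension is continuous and separately concave, so

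$$U(o)=d\,2^{k-\ell}.\tag{5.1}$$

We next claim that every product $f(z)=\prod_if_i(z_i)$ of non-negative concave functions satisfies

$$2^{-\ell}\sum_mf(\zeta^m)\le d\,f(o).\tag{5.2}$$

On $\{0,\frac12,1\}$, each factor is a non-negative combination of $t$, $1-t$ and the indicator of $\{\frac12\}$. It therefore suffices to consider products of these three functions. For such a product, let $v$ be the vertex with $v_i=1$ when the $i$th factor is $t$, and $v_i=0$ otherwise. Then $f(\zeta^m)$ is either $0$ or $2^\ell f(o)$, and the second value requires $\zeta^m\preceq v$. Thus (a) gives (5.2).

Since $F(\zeta^m)\ge1$ for each $m$, any sum of continuous products of this kind which dominates $G$ is at least $1/d$ at $o$. With (5.1), this gives

$$\frac{V_{rdlp}(x)}{V(x)}\ge\frac{V_{ex}(x)}{V(x)}\ge\frac{2^{7d/24}}{d^2}.$$

For other $d$, let $G$ depend only on the first $24\lfloor d/24\rfloor$ coordinates. Since $2^{7/24}>1.224$, the lower bound in (1.4) follows.

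**Example 5.3** ONE STAGE FOR EACH DIFFUSION

Fix $0<\eta<\frac12$. For each vertex $v$ of $Q$ choose an interior point $\zeta^v$ with $|\zeta^v_i-v_i|<\eta$ for all $i$. Arrange that no two of these points agree in any coordinate, and let $G$ be the indicator of this set.

The corners of $[\eta,1-\eta]^d$ can be reached from $o$ by $d$ splits. From the corner nearest $v$, another $d$ splits reach $\zeta^v$ with probability at least $(1-\eta)^d$. Hence $U(o)\ge(1-\eta)^d$.

A path which reaches some $\zeta^v$ in only $d$ splits must change each coordinate exactly once. The outcome of the first split then determines $v$, so a given policy can reach at most two of the points. The function $M_S$ which equals $1$ at $v$ is a martingale under splits. It equals $2^{-d}$ at $o$ and is at least $(1-\eta)^d$ at $\zeta^v$. Therefore

$$T^dG(o)\le2\cdot2^{-d}(1-\eta)^{-d}.$$

Letting $\eta\to0$ and using Theorem 3.3 gives $\sup_gV(x)/J_d(x)=2^{d-1}$.

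**Example 5.4** A LOSS OF ORDER $1/n$

This example uses a thin version of the four-point configuration of Aumann and Hart [2] and Tartar [18]. Let $d=2$ and $\delta=1/(4n)$. In the coordinates $(s,t)=(2z_1-1,2z_2-1)\in[-1,1]^2$, define

$$\begin{aligned}q(s,t)={}&(s+\delta)^+(t-\delta)^++(t+\delta)^+(-s-\delta)^+\\&+(\delta-s)^+(-t-\delta)^++(\delta-t)^+(s-\delta)^+,\\[2pt] F(s,t)={}&1-q(s,t)+\delta\,(|s|+|t|-1).\end{aligned}$$

Both functions are invariant under quarter turns. At most one of the four products is positive at any point, so $q\le r^2/4$, where $r=|s|+|t|\le2$. The function $1-r^2/4+\delta(r-1)$ is concave and is positive at $r=0$ and $r=2$. Hence $F>0$. Let $G=F$ on the open square.

By symmetry, $U$ has a common value $u$ at the four points $(\pm\delta,\pm\delta)$. The point $(\delta,\delta)$ lies strictly between $(-\delta,\delta)$ and $(1-\delta,\delta)$, and $G(1-\delta,\delta)=1$. Concavity along this line gives $u\ge1$. Separate concavity then gives $U(o)\ge1$.

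We now bound the gain from a single split. For fixed $t$, the function $q(\cdot,t)$ is an affine function plus $A|s+\delta|+B|s-\delta|$, where $A,B\ge0$ and

$$A+B=\tfrac12\bigl(|t-\delta|+|t+\delta|\bigr)\ge\delta.$$

The function $\kappa(s)=(A|s+\delta|+B|s-\delta|)/(A+B)$ is convex and differs from $|s|$ by at most $\delta$. Up to an affine function, $F(\cdot,t)$ equals

$$-(A+B-\delta)\,\kappa(s)+\delta\bigl(|s|-\kappa(s)\bigr).$$

It is therefore within $\delta^2$ of a concave function. By symmetry the same holds in the other direction, so $TF\le F+2\delta^2$. Iterating, and using $G\le F$,

$$T^nG(o)\le F(o)+2n\delta^2=1-\delta+2n\delta^2=1-\frac1{8n}.$$

Thus $\varepsilon_n\ge1/(8n)$. Together with Theorem 4.2, this proves (1.5).

## 6 Concluding Remarks

Both equalities in the strong duality theorem of [11] can fail once a second diffusion is available. For a pair, under Condition 1.1, the method still gives a uniform guarantee. An LP in four variables and an optimization over four two-point stages enclose the value within the factor $4/3$. Neither further stages nor products of Green kernels in the dual improve this factor. As the number of diffusions grows, the worst error of the dual becomes exponential.

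Several quantities remain undetermined. The bounds (1.4) do not identify the base of the exponential growth, and (1.5) gives the order of the loss but not its constant. Lemma 4.1 relies on there being only two directions, and we have not determined the order of the $n$-stage loss for $d\ge3$.
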